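# Understanding Gaussian Process Priors via Optimal Posterior Rates for Disconnected Support

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to logarithmic factors, the best rate at which a logistic Gaussian process prior can learn a density with disconnected support. The density lives on $[0,1]^D$ with $D\ge2$. It is $\beta$-smooth ($\beta\ge1$) and bounded away from zero on each of at most $M$ pieces, where $M\ge3$. The pieces have piecewise $2\beta$-smooth boundaries and may be arbitrarily close to each other. For the root mean squared Hellinger error of a posterior draw, the best worst-case rate over all Gaussian priors is
$$n^{-\min\{\beta/(2\beta+D),\,1/4\}}.$$
Thus a Gaussian prior can attain the minimax exponent exactly when $\beta\le D/2$. The attaining prior depends on $n$ and on the class, and it is too large for practical use. For pieces at a fixed distance from each other, we also give an explicit prior of rank $o(n)$ which attains the minimax exponent when $\beta\le D/(D-1)$.

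## 1 Introduction

Clustered data often have a density which is smooth on several separate sets and jumps to zero at their boundaries. The paper *Understanding GANs via Generalization Analysis for Disconnected Support*, cited as [S], proposes this structure as an explanation for the success of GANs. Its argument has two halves: GANs exploit the smoothness $\beta$ inside the pieces, and standard methods do not.

The second half rests on Proposition 1 of [S]. It assigns the rate $O(n^{-1/(2+D)})$, regardless of $\beta$, to several methods, including the Gaussian process density estimator of Leonard (1978). That proposition is an upper bound, so it leaves open what the method can achieve. In regression, Gaussian priors are known to be suboptimal for such jumps because their posterior mean is linear in the responses (Imaizumi & Fukumizu, 2022). In density estimation the process is exponentiated, and that argument is unavailable.

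We settle the exponent for this method. The restriction which survives exponentiation is log-concavity of the posterior. It costs nothing in the exponent until the rate reaches $n^{-1/4}$, and it prevents any further improvement.

Our contributions, for the class in Definition 1, are as follows:

1. Every Gaussian prior has worst-case posterior Hellinger risk at least $cn^{-1/4}$. The hard densities are piecewise constant, with flat gaps of width $n^{-1/2}$ (Theorem 1).
2. Some centered Gaussian prior, depending on $n$ and the class, attains $n^{-\min\{\beta/(2\beta+D),1/4\}}\log^3n$ (Theorem 2). This beats $n^{-1/(2+D)}$ whenever $\beta>1$ and $D\ge3$.
3. For separated pieces, an explicit prior of rank $o(n)$ attains $(n^{-\beta/(2\beta+D)}+n^{-1/(D+1)})\sqrt{\log n}$ (Theorem 3).

Complete proofs appear in the supplementary materials.

## 2 Preliminaries

### 2.1 Notation

Let $I=[0,1]$, and let $|A|$ denote volume or cardinality. The vector $x_{-d}$ is $x$ without its $d$-th coordinate. The Hölder norm $\|f\|_{\mathcal H^s}$ is the maximum of the sup norms of the derivatives of order less than $s$ and the Hölder constants of the highest of these derivatives. The Hellinger distance is $d_H(p,q)=\|\sqrt p-\sqrt q\|_{L^2}$. Constants $c,C>0$ depend only on the parameters of the class, and $n$ is always sufficiently large in terms of these parameters.

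### 2.2 General Framework of Gaussian Priors

A *Gaussian prior* $\Pi$ is a Borel Gaussian measure on a separable Banach space of bounded measurable functions on $I^D$, with the sup norm. Its mean and covariance are arbitrary and may depend on $n$. A function $W$ defines the density $p_W=e^W/\int e^W$. For an i.i.d. sample $X=(X_1,\dots,X_n)$, the posterior is
$$\Pi_X(dW)\propto\prod_{i=1}^n p_W(X_i)\,\Pi(dW).$$
We study the *posterior risk*
$$\mathcal R_n(\Pi,p)=\Big(\mathbb E_p\int d_H^2(p_W,p)\,\Pi_X(dW)\Big)^{1/2}.$$

## 3 Disconnected Support Property

### 3.1 Mathematical Formulation

We use the density form of the model in [S], with uniform bounds. Fix $D\ge2$, $\beta\ge1$, $M\ge3$, $J\ge2$ and $B\ge3$. A *boundary function* has the form $\phi(x)=\pm x_d-h(x_{-d})$ with $\|h\|_{\mathcal H^{2\beta}}\le B$.

**Definition 1.** (Locally Smooth Densities)
The class $\mathcal P_\beta$ consists of the densities $p=\sum_{k\le M}a_k\mathbf 1_{S_k}$ with the following properties. The sets $S_k$ are disjoint and possibly empty. Each is an intersection of $J$ sets $\{x\in I^D:\phi(x)\le0\}$ given by boundary functions. Finally, $\|a_k\|_{\mathcal H^\beta}\le B$ and $a_k\ge1/B$ on $I^D$.

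The minimax Hellinger rate over $\mathcal P_\beta$ is $n^{-\beta/(2\beta+D)}$. The lower bound is the classical one for smooth densities. The upper bound follows from the Hellinger entropy bound $Ct^{-D/\beta}$ at radius $t$ (Birgé, 1983; Yang & Barron, 1999).

### 3.2 Difficulty with Narrow Gaps

Let $\delta=n^{-1/2}$. Let $\psi(t)$ equal $1$ for $|t|\le1$, equal $-1$ for $1<|t|<2$, and vanish otherwise. For $z=(a,b)\in[0,\frac14]\times[\frac14,\frac12]$, put
$$t_z(x)=\frac{x_2-ax_1-b}{\delta},\qquad p_z=1+\psi(t_z),\qquad p_0=1.$$
The density $p_z$ has three components, of which the middle one is a thin sheet. It has a piecewise affine generator and belongs to every $\mathcal P_\beta$.

**Theorem 1.** *(Lower Bound for All Gaussian Priors)*
*There is an absolute constant $c>0$ such that, for all large $n$, every Gaussian prior satisfies*
$$\max\Big\{\mathcal R_n(\Pi,p_0),\ \sup_z\mathcal R_n(\Pi,p_z)\Big\}\ge cn^{-1/4}.$$

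The proof uses only log-concavity, so it also covers other log-concave priors on $W$, such as Laplace series priors.

**Remark 1.** (Exactly $M$ Components)
For fixed $n$ and $\Pi$, the risk is continuous in $p\in L^1$. Inserting arbitrarily narrow gaps therefore gives the same lower bounds when exactly $M$ components are required.

## 4 Generalization by Gaussian Priors

The upper bound comes from an ability of Gaussian posteriors to carry out adaptive computations. The price is that the estimated density vanishes on the region which the computation examines.

**Definition 2.** (Inspection Rule)
Fix a finite partition of $I^D$ into boxes of positive volume, called atoms. An *inspection rule* is a decision tree. Each node names an atom not yet named on its path, and branches on the number of observations in that atom.

At a leaf, let $A$ be the union of the named atoms, and require $R=I^D\setminus A$ to have positive volume. The leaf outputs a linear space $\mathcal E$ of functions which are constant on atoms and vanish on $A$.

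For the leaf reached by $X$, define
$$\mathcal K=\{\xi\in\mathcal E:\|\xi\|_\infty\le\log n\},\qquad Z(\xi)=\int_Re^\xi,\qquad q_\xi=\frac{e^\xi\mathbf 1_R}{Z(\xi)},$$
and define a probability measure on $\mathcal K$ by
$$\nu_X(d\xi)\propto e^{\sum_i\xi(X_i)}Z(\xi)^{-n}\,d\xi.\tag{1}$$

**Lemma 1.** *(Simulation by a Gaussian Prior)*
*For every inspection rule and every $\eta>0$, there is a centered Gaussian prior of finite rank such that, for all densities $p\le B$,*
$$\mathcal R_n(\Pi,p)^2\le\mathbb E_p\int d_H^2(q_\xi,p)\,\nu_X(d\xi)+\eta.$$

It remains to locate the boundaries while inspecting little volume. Divide $I^D$ into dyadic *pixels* with side in $(n^{-3}/2,n^{-3}]$. Let $\bar p$ be the density which is constant on each pixel and proportional to $p$ at the pixel centers. The amplitudes and boundaries are Lipschitz, so
$$\|p-\bar p\|_{L^1}\le Cn^{-3}.\tag{2}$$

**Lemma 2.** *(Locating Boundaries by Inspection)*
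*Let $\beta\le D/2$ and $\varepsilon=n^{-\beta/(2\beta+D)}$. There is an inspection rule for which $R$ always contains at least half of each pixel, and the functions in $\mathcal E$ are constant on the part of each pixel in $R$. For every $p\in\mathcal P_\beta$, a sample from $\bar p$ reaches, with probability at least $1-1/n$, a leaf with the following properties:*

1. *$|A|\le C\varepsilon^2\log^3n$, and $A$ contains at most $Cn\varepsilon^2\log^3n$ observations.*
2. *$\dim\mathcal E\le Cn\varepsilon^2\log n$.*
3. *Some $\xi^*\in\mathcal K$ satisfies $\int_R(e^{\xi^*/2}-\sqrt{\bar p})^2\le C\varepsilon^2\log^5n$.*

These lemmas lead to the main result.

**Theorem 2.** *(Optimal Rate of Gaussian Priors)*
*Let $\varepsilon_n=n^{-\min\{\beta/(2\beta+D),\,1/4\}}$. Then*
$$c\,\varepsilon_n\le\inf_{\Pi\ \mathrm{Gaussian}}\ \sup_{p\in\mathcal P_\beta}\mathcal R_n(\Pi,p)\le C\varepsilon_n\log^3n.$$
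*The upper bound is attained by a centered prior of finite rank.*

**Proof Outline**: The lower bound combines Theorem 1 with the minimax bound. For the upper bound, we show that the squared risk of (1) is, up to logarithms, at most
$$\underbrace{|A|}_{I}+\underbrace{\dim\mathcal E/n}_{II}+\underbrace{\int_R(e^{\xi^*/2}-\sqrt{\bar p})^2}_{III}.$$
Term $I$ is the price of inspection, $II$ is the estimation error, and $III$ is the approximation error. Detecting a structure of volume $\varepsilon^2$ at an unknown position takes about $\varepsilon^{-2}$ inspected observations. These contribute $1/(n\varepsilon^2)$ to $I$, which is at most $\varepsilon^2$ exactly when $\varepsilon\ge n^{-1/4}$. □

The upper bound transfers to the loss used in Proposition 1 of [S].

**Corollary 1.** *(Convergence Rate in $L^2$)*
*Let $\widehat p$ be the posterior mean under the prior of Theorem 2. Uniformly over $p\in\mathcal P_\beta$,*
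$$\big(\mathbb E_p\|\min(\widehat p,B)-p\|_{L^2}^2\big)^{1/2}\le C\varepsilon_n\log^3n.$$

A much simpler prior is available for separated pieces. Fix $\Delta>0$, and divide $I^D$ into dyadic cubes $\Omega$ of fixed diameter less than $\Delta$. Let $\mathcal Q$ be the grid of dyadic cubes of side $g\asymp n^{-1/(2\beta+D)}$. Put $\omega=n^{-1/(D+1)}$, and let $\kappa=\kappa(B,D)$ be sufficiently large. Take two kinds of features, both evaluated at pixel centers:

- the monomials of degree less than $\beta$, restricted to each $Q\in\mathcal Q$;
- the functions $\mathbf 1_\Omega(x)\exp\{n(\pm x_d-\kappa|x_{-d}-v|^2)\}$, for $d\le D$ and $v\in\omega\mathbb Z^{D-1}\cap[-1,2]^{D-1}$.

Give the features independent centered normal coefficients with standard deviation $e^{n^2}$.

**Theorem 3.** *(An Explicit Prior for Separated Pieces)*
*This prior has rank $o(n)$. For every $p\in\mathcal P_\beta$ whose pieces are at mutual distance at least $\Delta$,*
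$$\mathcal R_n(\Pi,p)\le C_\Delta\big(n^{-\beta/(2\beta+D)}+n^{-1/(D+1)}\big)\sqrt{\log n}.$$

## 5 Discussion

For $\beta\le D/2$, no estimator improves on the best Gaussian prior by more than a logarithmic factor in worst-case Hellinger risk. This includes GANs. For $\beta>D/2$, every Gaussian prior has polynomially suboptimal posterior risk. The saturation suggested in [S] therefore exists, with exponent $1/4$ in every dimension $D\ge2$.

The results have three limitations. First, the prior of Theorem 2 has enormous rank and variance, so it shows what is possible for Gaussian priors and says nothing about common stationary kernels. Second, Theorem 1 concerns posterior draws and does not bound the error of the posterior mean. Third, its gaps shrink with $n$, and we do not determine the best exponent for separated pieces when $\beta>\max\{D/2,D/(D-1)\}$.

### 5.1 Related Works

Contraction rates for logistic Gaussian priors on smooth densities are due to van der Vaart & van Zanten (2008). Castillo (2008) gives lower bounds in terms of the concentration function of a given prior. Agapiou & Wang (2024) and Giordano et al. (2022) prove limitations of all Gaussian priors in models with Gaussian noise, where the posterior mean is linear.

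The closest result is that of Imaizumi & Fukumizu (2022). For piecewise smooth regression with $2\beta$-smooth boundaries, it bounds the root risk of linear estimators, including Gaussian process regression, from below by $n^{-\beta/(4\beta+D-1)}$. The exponent in Theorem 2 is strictly larger for all $\beta\ge1$ and $D\ge2$, so this barrier does not carry over to density estimation. Li & Ghosal (2017) place a Gaussian prior on a boundary itself, which is a different model.

Several ingredients have earlier sources. Sampling in shrinking tubes comes from active learning of boundaries (Korostelev, 1999; Castro et al., 2005). Our local models resemble surflets (Chandrasekaran et al., 2009). Lemma 1 reads counts through a quadratic scoring rule (Brier, 1950). The paraboloids of Theorem 3 adapt the polytope approximation of Dudley (1974). The likelihood bounds follow Wong & Shen (1995) and Ghosal et al. (2000).

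## 6 Conclusion

On the class $\mathcal P_\beta$, the best exponent of the posterior Hellinger risk of a Gaussian prior is $\min\{\beta/(2\beta+D),1/4\}$. A Gaussian posterior can find unknown boundaries by giving up a small part of the domain. Narrow gaps show that the resulting limit $n^{-1/4}$ cannot be improved.

# Supplementary Materials

## A Some Additional Information

We use the following standard facts.

**(F1)** A Gaussian measure reweighted by $e^{-U}$, with $U$ convex and continuous, is log-concave. Every continuous linear functional then has a log-concave law (Borell, 1974). This applies to $\Pi_X$.

**(F2)** A real log-concave variable $L$ with standard deviation $s>0$ has density at most $1/s$, and $\Pr(|L-\mathbb EL|>ts)\le e^{1-t}$ (Lovász & Vempala, 2007). Consequently:

- (a) If $\Pr(|L-b|\le t)\ge\frac12$ for some $b$, then $s\le4t$.
- (b) If $s\le\frac14$, reweighting the underlying measure by $e^L$ changes it by at most $Cs$ in total variation.

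**(F3)** Let $Y$ have independent coordinates, let $Y'$ be an independent copy, and let $Y^i$ be $Y$ with its $i$-th coordinate taken from $Y'$. For a square-integrable Hilbert-valued $F$,
$$\mathbb E\|F(Y)-F(Y')\|^2\le\sum_i\mathbb E\|F(Y)-F(Y^i)\|^2$$
(Efron & Stein, 1981).

**(F4)** A ball of $\mathcal H^s(I^d)$ has sup-norm entropy at most $Ct^{-d/s}$ at radius $t$ (Kolmogorov & Tikhomirov, 1959).

**(F5)** Let $Y$ be Poisson, or a sum of independent variables in $[0,1]$. By Chernoff's bound, each of the events $Y>2\mathbb EY+t$ and $Y<\mathbb EY/2-t$ has probability at most $e^{-t}$.

**(F6)** $\mathrm{KL}(q\|q')\le(2+\log\|q/q'\|_\infty)\,d_H^2(q,q')$ (Birgé & Massart, 1998).

Let $\mathcal X$ be the set of pixel centers, with uniform probability measure $\lambda$. Subsets of $\mathcal X$ are identified with unions of pixels.

**Lemma 3.** *Suppose $R$ contains at least half of each pixel. Let $\mathcal E$ be a space of dimension $d\ge1$ whose functions are constant on the part of each pixel in $R$. Let $Y_1,\dots,Y_{n'}$, with $n'\le n$, be i.i.d. from a density $q$ on $R$, and put $\ell(\xi)=\sum_i\log(q_\xi/q)(Y_i)$. Then*
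$$\mathbb E\sup_{\xi\in\mathcal E}\Big\{\ell(\xi)+\frac{n'}2d_H^2(q_\xi,q)\Big\}\le Cd\log n.$$

*Proof.* We have $q_\xi\le2|\mathcal X|$. The function $\tilde q=\lceil nq_\xi\rceil/n$ is determined by the position of $\log q_\xi\in\mathcal E+\mathbb R$ relative to at most $2n|\mathcal X|^2$ hyperplanes. Hence there are at most $n^{Cd}$ such functions.

Put $\Phi(\tilde q)=\sum_i\log(\tilde q/q)(Y_i)+n'd_H^2(\tilde q,q)$. Since $q_\xi\le\tilde q\le q_\xi+1/n$, the expression in braces is at most $\Phi(\tilde q)+1$. Also
$$\int\sqrt{\tilde qq}\le1+\frac1{2n}-\frac12d_H^2(\tilde q,q),$$
so $\mathbb Ee^{\Phi(\tilde q)/2}\le e^{1/2}$. Sum over $\tilde q$ and apply Jensen's inequality. □

## B Proofs

### B.1 Proof of Theorem 1

Suppose that all the squared risks are at most $\eta\delta$, where $\eta$ is a small absolute constant. Recall that $n\delta^2=1$. Define
$$e_X(x)=\int\big(\sqrt{p_W(x)}-1\big)^2\,\Pi_X(dW),\qquad r_X=\int e_X.$$
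For $X\sim p_0^{\otimes n}$, we have $\mathbb Er_X\le\eta\delta$.

**Coupling.** Draw $z$ uniformly and independently of $X$. The slab $G=\{x\in I^D:|t_z(x)|<2\}$ has volume $4\delta$, and $\Pr_z(x\in G)\le16\delta$ for each $x$. Let $\mathcal I=\{i:X_i\in G\}$.

Form $X'$ by redrawing the observations in $\mathcal I$ uniformly on $G$. Form $X''$ by independently redrawing them from $p_z\mathbf 1_G/(4\delta)$. Given $z$, the sample $X''$ has law $p_z^{\otimes n}$. The event $\mathcal V=\{|\mathcal I|\le8n\delta\}$ has probability tending to one.

The posteriors $\Pi_{X'}$ and $\Pi_{X''}$ are the reweightings of $\Pi_X$ by $e^{L_1}$ and $e^{L_1+L_2}$, where
$$L_1=\sum_{i\in\mathcal I}\big(W(X_i')-W(X_i)\big),\qquad L_2=\sum_{i\in\mathcal I}\big(W(X_i'')-W(X_i')\big).$$
We show that both have small standard deviation under $\Pi_X$. We use the following consequence of Markov's inequality:
$$\mathbb E(\sqrt Y-1)^2\le u\le\tfrac1{16}\quad\Longrightarrow\quad\Pr\big(|\log Y|\le8\sqrt u\big)\ge\tfrac34.\tag{3}$$

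**Step 1: the functional $L_1$.** Adding an observation $x$ reweights $\Pi_X$ by $p_W(x)$. Normalizing a vector at most doubles its distance to a given unit vector, so
$$d_H^2(\Pi_X,\Pi_{X+x})\le4e_X(x).$$
Let $X^i$ be $X$ with $X_i$ replaced by $X_i'$. The enlarged samples $X+X_i'$ and $X^i+X_i$ coincide. Therefore
$$d_H^2(\Pi_X,\Pi_{X^i})\le8e_X(X_i')+8e_{X^i}(X_i).$$
Condition on $z$, on $\mathcal I$, and on the observations outside $G$. By exchangeability, each term on the right has conditional mean $(2/\delta)\mathbb E\int_Ge_X$. Apply (F3) to $\sqrt{d\Pi_X/d\Pi}\in L^2(\Pi)$, and remove the conditioning:
$$\mathbb E\big[\mathbf 1_{\mathcal V}\,d_H^2(\Pi_X,\Pi_{X'})\big]\le32n\,\mathbb E\int_Ge_X\le Cn\delta\,\mathbb Er_X\le C\eta.\tag{4}$$
Whenever $d_H(\Pi_X,\Pi_{X'})\le\frac14$, facts (3), (F1) and (F2a) give
$$\mathrm{sd}_{\Pi_X}(L_1)\le32\,d_H(\Pi_X,\Pi_{X'}).$$

**Step 2: the functional $L_2$.** We may restrict to the event $r_X\le\frac1{16}$, whose probability tends to one. Choose $x_0$ with $e_X(x_0)\le r_X$, and put $F=\{x:e_X(x)\le\frac1{16}\}$.

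For $x\in F$, let $v(x)\in L^2(\Pi_X)$ be the centered version of $W(x)-W(x_0)$. Put $v(x)=0$ elsewhere. Since $W(x)-W(x_0)=\log p_W(x)-\log p_W(x_0)$, facts (3), (F1) and (F2a) give
$$\|v(x)\|^2\le C\big(e_X(x)+r_X\big),\qquad\int\|v\|^2\le Cr_X.$$
The redrawn points have densities at most $1/(2\delta)$ on $G$. Thus the probability that $\mathcal V$ holds and some redrawn point falls outside $F$ is at most
$$Cn\,\mathbb E|G\setminus F|\le Cn\delta\,\mathbb Er_X\le C\eta.\tag{5}$$
If they all lie in $F$, then $\mathrm{sd}_{\Pi_X}(L_2)=\|V\|$, where $V=\sum_{i\in\mathcal I}(v(X_i'')-v(X_i'))$. Separating the mean and variance gives, on $\mathcal V$,
$$\mathbb E\big[\|V\|^2\mid X,z\big]\le4n^2\Big\|\int\psi(t_z)v\Big\|^2+Cn\int_G\|v\|^2.\tag{6}$$

We claim that every $f\in L^2(I^D)$ satisfies
$$\mathbb E_z\Big|\int\psi(t_z)f\Big|^2\le C\delta^3\|f\|_{L^2}^2.\tag{7}$$
Integrating out the other coordinates reduces this to $D=2$. As a function of $b\in\mathbb R$, the integral has Fourier transform $\delta\widehat\psi(-\delta\tau)\widehat f(-a\tau,\tau)$. Since $\int\psi=0$, we have $|\widehat\psi(s)|^2\le C|s|$. By Plancherel's theorem, the left side of (7) is at most
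$$C\delta^3\iint|\tau|\,|\widehat f(-a\tau,\tau)|^2\,da\,d\tau.$$
The substitution $s=-a\tau$ proves (7).

The function $v$ depends on $X$ but not on $z$. Applying (7) to its coordinates in (6), we obtain
$$\mathbb E\big[\mathbf 1_{\mathcal V}\|V\|^2\big]\le C(n^2\delta^3+n\delta)\,\mathbb Er_X\le C\eta.\tag{8}$$

**Step 3: contradiction.** By (4), (5), (8) and Markov's inequality, $\mathrm{sd}_{\Pi_X}(L_1+L_2)\le C\sqrt\eta$ with probability at least $\frac34$. For small $\eta$, (F2b) gives $\mathrm{TV}(\Pi_X,\Pi_{X''})\le\frac12$ on this event.

Let $\mathcal N=\{W:d_H^2(p_W,p_0)<\delta/2\}$. Since $d_H^2(p_z,p_0)\ge2\delta$, we have $d_H^2(p_W,p_z)\ge\delta/2$ on $\mathcal N$. Hence
$$\tfrac38\le\mathbb E\,\Pi_X(\mathcal N^c)+\mathbb E\,\Pi_{X''}(\mathcal N)\le4\eta,$$
which is impossible for small $\eta$. □

### B.2 Proof of Lemma 1

Here $n$ is fixed, so there are finitely many vectors of atom counts. The functions $d_H^2(\cdot,p)$ are bounded and uniformly equicontinuous on densities in $L^1$. It therefore suffices to approximate weakly, for each count vector, the law of $q_\xi$ under $\nu_X$. We may also exclude samples that meet a set of arbitrarily small volume.

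**Step 1: a log-concave prior.** Let $K$ be the number of atoms, and put $\Lambda_j=\Lambda^{K+1-j}$. Suppose the path to a leaf $o$ names atoms $A_1,A_2,\dots$ and receives answers $t_1,t_2,\dots\in\{0,\dots,n\}$. Define
$$w_o=-\sum_j\Lambda_j(n+1-t_j)\mathbf 1_{A_j},\qquad r_o=-\frac12\sum_j\Lambda_jt_j^2.$$
If the true counts in these atoms are $N_j$, then
$$s_o:=r_o+\sum_iw_o(X_i)=\sum_j\Lambda_j\Big[\frac{N_j^2}2-(n+1)N_j-\frac{(t_j-N_j)^2}2\Big].\tag{9}$$
Consider the polytope of all $(f_o,y_o)_o$ with $f_o\ge0$, $\sum_of_o=1$ and $y_o\in f_o\mathcal K_o$. Give it a density proportional to $\exp(\sum_of_or_o)$, and set
$$W=\sum_o(f_ow_o+y_o).$$
Write $y_o=f_o\xi_o$. The $\xi_o$ are then independent and uniform on the $\mathcal K_o$, and the density of $f$ acquires the factor $\prod_of_o^{d_o}$, where $d_o=\dim\mathcal E_o$.

Let $*$ be the leaf reached by the sample. For $o\ne*$, let $j(o)$ be the first step at which the answers differ, and put $z_o=\Lambda_{j(o)}f_o$. By (9),
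$$s_*-s_o=\Lambda_{j(o)}\big(\gamma_o+O(1/\Lambda)\big),\qquad\gamma_o\ge\tfrac12.$$
On the region $f_*\ge0$, the posterior density of $(z,\xi)$ is proportional to
$$f_*^{d_*}\prod_{o\ne*}z_o^{d_o}e^{-(\gamma_o+O(1/\Lambda))z_o}\cdot\exp\Big(\sum_i\sum_of_o\xi_o(X_i)\Big)\Big(\int e^W\Big)^{-n}.\tag{10}$$
The paths to $o$ and $*$ name the same atoms through step $j(o)$. Thus, on $R_*$,
$$\Big|\sum_of_ow_o\Big|\le\frac{n+1}\Lambda\sum_{o\ne*}z_o.\tag{11}$$
On the complement of $R_*$, we have $W\le-f_*\Lambda+\log n$.

Fix $(z,\xi)$ and let $\Lambda\to\infty$. Then $f_*\to1$, $\int e^W\to Z(\xi_*)$, and $p_W\to q_{\xi_*}$ in $L^1$. By (11), the expression (10) is dominated for large $\Lambda$ by a constant times $\prod_{o\ne*}z_o^{d_o}e^{-z_o/4}$. Dominated convergence shows that the posterior law of $p_W$ converges to the law of $q_\xi$ under (1).

**Step 2: a uniform prior.** Fix $\Lambda$. For a large integer $P$, let $\Theta$ be the polytope of all $\theta=(f,y,u)$ satisfying
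$$f_o\ge0,\qquad y_o\in f_o\mathcal K_o,\qquad\sum_of_o\le1,\qquad0\le u_j\le\sum_of_o(1+r_o/P)\quad(j\le P).$$
Give $\Theta$ the uniform law, and write $(f,y)=t(f',y')$ with $\sum_of_o'=1$. The density of $(t,f',y')$ is proportional to
$$t^{P+d_0}\Big(1+\sum_of_o'r_o/P\Big)^P,$$
where $d_0$ does not depend on $P$. As $P\to\infty$, the law of $(f,y)$ converges weakly to the prior of Step 1. The likelihood is positive, bounded and continuous, so the posteriors converge as well.

**Step 3: a Gaussian prior.** Fix $P$. The polytope has nonempty interior and has the form $\Theta=\{\theta:\langle\alpha_j,\theta\rangle\le b_j\text{ for all }j\}$ with $b_j\in\{0,1\}$. Take $\sigma$ so large that $N(0,\sigma^2\mathrm{Id})$ conditioned on $\Theta$ is as close to uniform as required.

Now let $\theta\sim N(0,\sigma^2\mathrm{Id})$ without conditioning. For large $\Gamma$, choose disjoint boxes $G_j\subset I^D$ of volume $\exp(-\Gamma b_j-\sqrt\Gamma)$, and redefine
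$$W=\Gamma\langle\alpha_j,\theta\rangle\quad\text{on }G_j.$$
The function $W$ is still linear in $\theta$, so it is a centered Gaussian process of finite rank.

As $\Gamma\to\infty$, the integral $\int_{G_j}e^W$ tends to zero if the $j$-th constraint holds, and to infinity otherwise. For samples avoiding the boxes, the likelihood therefore tends to the previous likelihood times $\mathbf 1_\Theta$. It is bounded by $(2/v_0)^n$, where $v_0$ is the smallest volume of an atom. On $\Theta$, the density $p_W$ converges in $L^1$ to its previous value. Dominated convergence completes the proof. □

### B.3 Proof of Lemma 2

We analyze a Poisson process of intensity $n\bar p$. Conditioning on its size being $n$ multiplies failure probabilities by at most $e\sqrt n$. It thus suffices to obtain failure probability $n^{-3}$.

Let $\mathcal Q$ be the dyadic grid of side $g\asymp n^{-1/(2\beta+D)}$. Since $\beta\le D/2$,
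$$g^{2\beta}\asymp\varepsilon^2,\qquad|\mathcal Q|\asymp n\varepsilon^2,\qquad\frac1{n\varepsilon^2}\le\varepsilon^2.\tag{12}$$
Put $l_*=\lceil\log_2\varepsilon^{-2}\rceil$ and $\tau=\log^3n$. Let $m_*$ be the largest power of two not exceeding $n/(4l_*)$. Below, $m$ ranges over $1,2,4,\dots,m_*$.

**Step 1: local estimates.** On a cube $Q$, replace each $\log a_k$ and each $h$ by its Taylor polynomial, with coefficients rounded to multiples of $1/n$. Use the first component wherever the resulting pieces overlap, and use the value $1/n$ outside them. As $p$ varies, this gives a class $\mathcal F_Q$ of at most $n^C$ functions with values in $[1/n,C]$.

The sign of a boundary function changes only where $|\phi|\le Cg^{2\beta}$, a set of total measure $O(\varepsilon^2)$. Elsewhere the error in the square root is $O(g^\beta)$. Hence
$$b_Q:=\min_{f\in\mathcal F_Q}\|\sqrt f-\sqrt{\bar p}\|_{L^2(Q,\lambda)}^2\quad\text{satisfies}\quad\sum_Qb_Q\le C\varepsilon^2.\tag{13}$$

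Suppose we observe a Poisson process of intensity $m\bar p$ on a fixed set $F\subset Q$. Let $\widehat f\in\mathcal F_Q$ be the maximum likelihood estimate. It maximizes
$$\ell(f)=\sum_i\log(f/\bar p)(Y_i)-m\int_F(f-\bar p).$$
Since $\mathbb Ee^{\ell(f)/2}=\exp(-\frac m2\|\sqrt f-\sqrt{\bar p}\|_{L^2(F)}^2)$, with probability at least $1-n^{-5}$ we have
$$\ell(f)\le-m\|\sqrt f-\sqrt{\bar p}\|_{L^2(F)}^2+C\log n\quad\text{for all }f\in\mathcal F_Q.$$
Let $f^*$ attain $b_Q$, and put $r=\bar p/f^*\le Cn$ and $t=1/\log n$. Then
$$\log\mathbb Ee^{-t\ell(f^*)}=m\int_Ff^*\big[r^{1+t}-1-(1+t)(r-1)\big]\le Cmb_Q.$$
Indeed, the bracket is at most $(r-1)^2$ for $r\le4$ and at most $Cr$ for $4\le r\le Cn$. In both cases it is at most $C(\sqrt r-1)^2$. By Markov's inequality, $-\ell(f^*)\le(Cmb_Q+5\log n)\log n$ with probability at least $1-n^{-5}$. Therefore, with probability at least $1-2n^{-5}$,
$$\big\|\sqrt{\widehat f}-\sqrt{\bar p}\big\|_{L^2(F)}^2\le\tau(b_Q+1/m).\tag{14}$$

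**Step 2: candidate partitions.** By (F4), the $MJ$-tuples of boundary functions have a $2^{-l}$-net $\mathcal U_l$ in sup norm with
$$N_l:=\log|\mathcal U_l|+5\log n\le C\big(2^{l(D-1)/(2\beta)}+\log n\big).$$
For $U=(u_j)\in\mathcal U_l$ and $l\le l_*$, the tube $T(U)=\{x\in\mathcal X:\min_j|u_j(x)|\le2^{-l}\}$ has measure at most $C2^{-l}$. The signs of the $u_j$ divide its complement into at most $2^{MJ}$ *cells*.

For a fixed $T\subset\mathcal X$, define
$$\rho_Q(f,U)=\sum_{\text{cells }F\text{ of }U}\ \min_\xi\|\sqrt f-e^{\xi/2}\|_{L^2(Q\cap T\cap F,\lambda)}^2.$$
Each minimum is over polynomials of degree less than $\beta$ with $|\xi|\le\log n$ on the indicated set. The quantity $\sqrt{\rho_Q(f,U)}$ is a distance to a set, so it is 1-Lipschitz in $\sqrt f\in L^2(Q\cap T)$.

Let $U^*$ be a net point approximating the true tuple. On each of its cells, $p$ is zero or equals a single $a_k$. Taylor approximation, with $\xi=-\log n$ where $p=0$, gives
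$$\rho_Q(\bar p,U^*)\le Cg^D(g^{2\beta}+1/n)\le C/n.\tag{15}$$

**Step 3: the rule.** The *mark* of a point is the relative position in $[0,1)$ of its first coordinate within its pixel. Under $\bar p$, marks are uniform and independent of pixels.

Assign to the levels $l\le l_*$ disjoint intervals $\mathcal J_l\subset[0,\frac14)$ of length $m_*/n$. Put $\pi_{l,m}=N_l/(m\varepsilon^2)$ if this is at most $\frac12$, and put $\pi_{l,m}=1$ otherwise.

To each triple $(l,Q,m)$ with $\pi_{l,m}<1$, assign a mark interval of length $-n^{-1}\log(1-\pi_{l,m})\le1/n$. The total length is $O(\varepsilon^2\log^2n)$, so these intervals can be placed disjointly in $[\frac14,\frac12)$. The rule inspects all of them, in every pixel. A triple is *selected* if its interval contains the mark of an observation, or if $\pi_{l,m}=1$. Selections are independent and have probabilities $\pi_{l,m}$.

Start with $T_0=\mathcal X$. At level $l$, take $T=T_{l-1}$ and proceed as follows.

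1. For every $(Q,m)$, define $\widehat f_{Q,m}$ as in Step 1, from the points of $Q\cap T$ whose marks lie in the initial segment of $\mathcal J_l$ of length $m/n$. Inspect this region only if $(l,Q,m)$ is selected.
2. Put $\mathcal B_m(U)=\{Q:\rho_Q(\widehat f_{Q,m},U)>9\tau/m\}$. Let $\widehat B_m(U)$ be the number of selected cubes in $\mathcal B_m(U)$, divided by $\pi_{l,m}$. This number uses only inspected data.
3. Choose $U_l\in\mathcal U_l$ minimizing $\max_m\widehat B_m(U)/m$, and put $T_l=T\cap T(U_l)$.

The sets $Q\cap T_{l-1}\cap F$, with $F$ a cell of $U_l$, partition $\mathcal X\setminus T_{l_*}$. Output the space of functions which are polynomials of degree less than $\beta$ on each of these sets and vanish on $T_{l_*}$, multiplied by $\mathbf 1_R$.

The atoms are the pixels cut at the endpoints of all the mark intervals and segments used above. No mark in $[\frac12,1)$ is inspected. Property 2 follows from (12).

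**Step 4: accuracy.** Condition on the earlier levels. The points with marks in $\mathcal J_l$ and the selections at level $l$ are independent of the past and of each other. We may therefore assume (14) for all $(Q,m)$, with $F=Q\cap T$.

By (13), at most $Cm\varepsilon^2$ cubes have $b_Q>1/m$. For every other cube, (14) and (15) give $Q\notin\mathcal B_m(U^*)$. Thus $|\mathcal B_m(U^*)|\le Cm\varepsilon^2$.

Now condition also on all the $\widehat f_{Q,m}$. Apply (F5) with $t=N_l$, and take a union bound over $U$ and $m$. Outside an event of probability $Cn^{-5}\log n$,
$$\widehat B_m(U)\le2|\mathcal B_m(U)|+m\varepsilon^2,\qquad|\mathcal B_m(U)|\le2\widehat B_m(U)+2m\varepsilon^2.$$
These inequalities are trivial when $\pi_{l,m}=1$. The choice of $U_l$ now gives $|\mathcal B_m(U_l)|\le Cm\varepsilon^2$ for every $m$. Using (14) once more,
$$\big|\{Q:\rho_Q(\bar p,U_l)>20\tau/m\}\big|\le Cm\varepsilon^2.$$
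Since $\rho_Q(\bar p,U_l)\le C$, summation over dyadic ranges yields
$$\sum_Q\rho_Q(\bar p,U_l)\le C\tau\varepsilon^2\log n+20\tau|\mathcal Q|/m_*\le C\varepsilon^2\log^4n.$$
Sum over the levels, and add the error $C\lambda(T_{l_*})\le C\varepsilon^2$ on the last tube. This proves property 3.

**Step 5: cost.** The volume inspected in $\mathcal J_l$ is at most the sum of $(m/n)\lambda(Q\cap T_{l-1})$ over the selected pairs $(Q,m)$. We have $m\pi_{l,m}\le2N_l/\varepsilon^2$ and
$$2^{-l}N_l\le C\big(\log n+\varepsilon^2g^{1-D}\big)\qquad(l\le l_*).$$
By (12), the conditional mean of the sum is at most
$$C\log n\cdot\frac{2^{-l}N_l}{n\varepsilon^2}\le C\varepsilon^2\log^2n.$$
Each summand is at most $g^D\le C\varepsilon^2$. By (F5), the sum is at most $C\varepsilon^2\log^2n$ with probability at least $1-n^{-5}$.

Given the past and the selections, the number of points in this region is Poisson with mean at most $Cn$ times its volume. The number of points in the selection intervals is also Poisson. Applying (F5) and summing over levels proves property 1.

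The total failure probability is at most $Cn^{-4}\log^2n\le n^{-3}$. □

### B.4 Proof of Theorem 2 and Corollary 1

A posterior draw is a randomized estimator, so the minimax lower bound applies to it. Together with Theorem 1, this proves the lower bound.

For the upper bound, we may assume $\beta\le D/2$. Otherwise we use the inclusion of $\mathcal P_\beta$ in $\mathcal P_{D/2}$ with a larger $B$. By Lemma 1 and (2), it suffices to bound the risk of (1) for the rule of Lemma 2 under $\bar p$. Leaves that fail the conclusions of Lemma 2 contribute at most $2/n$.

Condition on any other leaf. This fixes the counts in its inspected atoms, and hence their total $n_0$. The remaining $n'=n-n_0\ge n/2$ observations are i.i.d. from $q=\bar p\mathbf 1_R/\int_R\bar p$. In the notation of Lemma 3,
$$\nu_X\propto e^{\ell}\nu_0,\qquad\text{where }\nu_0(d\xi)\propto Z(\xi)^{-n_0}d\xi\text{ is a probability measure on }\mathcal K.$$
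Let $d=\dim\mathcal E$. Since $1/(2n)\le Z\le n$, the set $\xi^*+n^{-2}(\mathcal K-\xi^*)$ has $\nu_0$-mass at least $n^{-2d}(2n^2)^{-n_0}$. On this set, $\ell\ge\ell(\xi^*)-1$. Nonnegativity of $\mathrm{KL}(\nu_X\|\nu_0)$ gives
$$\int\ell\,d\nu_X\ge\log\int e^\ell d\nu_0\ge\ell(\xi^*)-C(d+n_0)\log n.$$
Combining this with Lemma 3,
$$\mathbb E\int d_H^2(q_\xi,q)\,d\nu_X\le2\,\mathrm{KL}(q\|q_{\xi^*})+C\frac{(d+n_0)\log n}n.$$
After normalization, property 3 gives $d_H^2(q,q_{\xi^*})\le C\varepsilon^2\log^5n$. Also $q/q_{\xi^*}\le Cn^2$, so (F6) bounds the first term by $C\varepsilon^2\log^6n$. The second term is at most $C\varepsilon^2\log^4n$. Finally, $d_H^2(q,\bar p)\le C|A|$. This proves the theorem.

For the corollary, convexity gives $d_H^2(\widehat p,p)\le\int d_H^2(p_W,p)\,d\Pi_X$. Since $p\le B$, we also have $|\min(\widehat p,B)-p|\le2\sqrt B\,|\sqrt{\widehat p}-\sqrt p|$. □

### B.5 Proof of Theorem 3

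Constants may now depend on $\Delta$. The number $N$ of features satisfies
$$N\le C(g^{-D}+\omega^{1-D})\le Cn(g^{2\beta}+\omega^2)=o(n).$$
By (2), we may sample from $\bar p$.

**Step 1: approximation.** Each cube $\Omega$ meets at most one piece. If it meets none, put $w^*=-n$ there.

Suppose it meets $S_k$. Enumerate the functions $\pm x_d-\kappa|x_{-d}-v|^2$ as $u_j$, and let $b_j=\sup_{S_k}u_j$. Let $\xi$ be the piecewise Taylor approximation of $\log a_k$ on $\mathcal Q$. On $\Omega$, put
$$w^*=\xi-\sum_j\exp\{n(u_j-b_j-\omega^2)\}.$$
This is a combination of the features, with coefficient vector $\theta^*$ of norm at most $e^{Cn}$. We have $w^*\le C$ everywhere. Since $n\omega^2\ge n^{1/3}$, we also have $|w^*-\log\bar p|\le Cg^\beta$ on the support of $\bar p$.

Consider a constraint $sx_d\le h(x_{-d})$ of $S_k$, where $s=\pm1$. Take $\kappa$ to bound both $|\nabla h|$ and the Lipschitz constant of $\nabla h$. For $y=x_{-d}$, choose a grid point
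$$v=y-\frac{\nabla h(y)}{2\kappa}+e,\qquad|e|\le\sqrt D\,\omega.$$
For every $y'\in I^{D-1}$, Taylor's inequality gives
$$h(y')-\kappa|y'-v|^2\le h(y)-\kappa|y-v|^2-\frac\kappa2|y'-y|^2+2\kappa\langle y'-y,e\rangle.$$
The last two terms sum to at most $2\kappa|e|^2$. The corresponding $u_j$ therefore satisfies
$$u_j(x)-b_j\ge sx_d-h(y)-2\kappa D\omega^2.$$
Thus $w^*\le C-e^{n\omega^2}$ wherever a constraint is violated by more than $(2\kappa D+2)\omega^2$. The remaining points outside the support have measure $O(\omega^2)$. Using $\log t\le t-1$, we obtain
$$\mathrm{KL}(\bar p\|p_{w^*})\le\int\big[\bar p(\log\bar p-w^*)+e^{w^*}-\bar p\big]\le C(g^{2\beta}+\omega^2).$$

**Step 2: the posterior.** The coefficient vector has posterior density proportional to $e^{-U}$, where
$$U(\theta)=-\ell(\theta)+\tfrac12e^{-2n^2}|\theta|^2$$
is convex. Convexity and integration by parts give
$$\int\big(U(\theta)-U(\theta^*)\big)\,d\Pi_X\le\int\langle\nabla U(\theta),\theta-\theta^*\rangle\,d\Pi_X=N.$$
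Hence $\int\ell\,d\Pi_X\ge\ell(\theta^*)-N-1$. Lemma 3 with $R=I^D$ now yields
$$\mathcal R_n(\Pi,\bar p)^2\le2\,\mathrm{KL}(\bar p\|p_{w^*})+C\frac{N\log n}n\le C(g^{2\beta}+\omega^2)\log n.\qquad\square$$
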